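# How Low Must the Dimension Be for Ordinal Data to Be Redundant?

Claude

*Autonomous unpublished manuscript*

***Abstract*—An embedding of $n$ objects into $\mathbb R^d$ answers about $n^3/2$ queries of the form "is $a$ closer to $b$ than to $c$?" Sorting recovers all the answers with $O(n^2\log n)$ queries in any dimension, and Jamieson and Nowak conjectured that $O(dn\log n)$ queries determine them. This paper asks how small $d$ must be before the geometry saves a power of $n$ over sorting. For random unit vectors in dimension $d=n^\gamma$, the threshold is $\gamma=6/13$. More precisely, we prove that the number of queries needed to determine the embedding is $n^{\alpha(\gamma)+o(1)}$, where $\alpha$ is an explicit piecewise linear function with infinitely many pieces. It exceeds the conjectured exponent $1+\gamma$ for every $0<\gamma<1$. The lower bound counts queries that stay ambiguous when every other answer is known. The upper bound is attained by a landmark stage followed by a sequential stage that asks only ambiguous queries.**

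## I. Introduction

Let $x_1,\dots,x_n$ be unknown points of $\mathbb R^d$. The *query* $(a,b,c)$, with *head* $a$, asks whether $x_a$ is closer to $x_b$ than to $x_c$. Embeddings with ties are excluded. Given some answers, a query is *ambiguous* if the embeddings in $\mathbb R^d$ consistent with those answers disagree on it. The answers *determine* the embedding if no query is ambiguous.

Jamieson and Nowak [1] proved by counting that determining an embedding takes $\Omega(dn\log n)$ queries, and conjectured that this is tight. Binary sort takes at most $n^2\log_2n$ queries and uses no geometry. Their conjecture therefore predicts a large saving whenever $d\ll n$. We ask where the saving really begins for typical data.

Throughout, the $x_i$ are independent and uniform on the unit sphere of $\mathbb R^d$, where $d=\lfloor n^\gamma\rfloor$ and $0<\gamma<1$ is fixed. Competing embeddings are arbitrary and need not lie on a sphere. Define

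$$\theta(\gamma)=\min_{J=1,2,\dots}\frac{4+\gamma J(J-1)}{4(J+2)},\qquad \alpha(\gamma)=\min\Big\{2,\ 1+\tfrac32\gamma+\theta(\gamma)\Big\}.\tag{1}$$

Call a query *essential* if it is ambiguous given the answers to all other queries. Every set of answers that determines the embedding includes every essential query. We show that, with probability tending to one, at least $n^{\alpha-o(1)}$ queries are essential (Theorem 1), and an adaptive algorithm determines the embedding with $n^{\alpha+o(1)}$ queries (Theorem 2). The first pieces of $\alpha$ are as follows.

| $\gamma$ | $[6/13,1)$ | $[2/7,6/13]$ | $[1/6,2/7]$ | $[1/9,1/6]$ |
|---|---|---|---|---|
| $\alpha(\gamma)$ | $2$ | $5/4+13\gamma/8$ | $6/5+9\gamma/5$ | $7/6+2\gamma$ |

Thus sorting is optimal up to a factor $n^{o(1)}$ exactly when $\gamma\ge6/13$. Below the threshold the slope changes at $\gamma=4/(J(J+5))$ for every $J\ge2$, and $\alpha=1+\sqrt\gamma+O(\gamma)$ as $\gamma\to0$.

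Section II describes earlier work. Section III develops the geometry and proves the lower bound. Section IV presents and analyzes the algorithm. Sections V and VI discuss consequences and limitations.

## II. Related work

Ellenberg and Jain [2] separate two questions about ordinal embedding: how many comparisons determine all the others, and how accurately the comparisons locate the points. Most of the theory concerns the second. It includes uniqueness and convergence rates in fixed dimension [2]–[4], and approximate recovery from noisy random queries [5] or from landmarks [6]. These results do not certify every comparison, so they are compatible with our lower bound. We know of no earlier matching bounds for the first question in polynomial dimension.

The closest result concerns the simpler problem of ranking known points by their distance from one unknown point [7]. Bodini [8] showed that, for fixed $d$ and random points on a sphere, the insertion algorithm of [7] asks about $2F\ln n$ queries. Here $F$ is the mean number of facets of a Poisson zero cell, which has order $d^{3/2}$ by a theorem of Kabluchko [9]. Applying this to one object at a time would suggest $nd^{3/2}$ queries for an embedding. Below the threshold, the true count is larger by the factor $n^\theta$, and it applies to every algorithm.

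Essential queries are the essential examples of exact learning [10]. Landmarks and the rule of asking only ambiguous queries both appear in [1], and the rule goes back to [11]. We also borrow an interpolation lemma from compressed sensing [12], the use of chains of comparisons from [3], [4], and the comparison of a kernel matrix with its integral operator from [13].

## III. The geometry of a random embedding

We write $A\lesssim B$, or $A=\tilde O(B)$, if $|A|\le B\log^Cn$ for large $n$, with $C$ depending only on fixed parameters. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$. Polynomially many such events may be assumed at once. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

Let $X$ have rows $x_i$, and put $t_{ab}=\langle x_a,x_b\rangle$. For an affine function $f(y)=\langle v,y\rangle-r$, put $\|f\|^2=r^2+|v|^2/d$. The following standard estimates for subgaussian vectors hold w.o.p. [14].

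**(G1)** $|t_{ab}|\lesssim d^{-1/2}$ for all $a\ne b$, and $|\sum_ax_a|\lesssim\sqrt n$.

**(G2)** Uniformly over affine $f$ and sets $A$ of objects,
$$\sum_af(x_a)^2=(1+o(1))\,n\|f\|^2,\qquad \sum_{a\in A}f(x_a)^2\lesssim(d+|A|)\|f\|^2.$$

**(G3)** The Gram matrix of any set of at most $3d/\log^2n$ of the points is within $1/4$ of the identity.

For a fixed number $k$ of points, the inner products have joint density proportional to $\det(t_{ab})^{(d-k-1)/2}$ [15]. This has the following consequences.

**(G4)** The variables $\sqrt d\,t_{ab}$ have a joint density bounded in terms of $k$. For $k=3$, in the range (G1), it equals $1+\tilde O(d^{-1/2})$ times the product of its marginals. Each marginal is log-concave, so its density at the $\tau$-quantile is $\Omega(\min\{\tau,1-\tau\})$.

The query $(a,b,c)$ *involves* the unordered pairs $ab$ and $ac$, and its *margin* is $|t_{ab}-t_{ac}|$. Let $g_e$ be the least margin of a query involving the pair $e$. Put
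$$\rho=n^{-2}d^{-1/2},$$
and call $e$ *$D$-tight* if $g_e\le D\rho$.

To reverse a single answer we move one object. This disturbs its tight pairs, which we repair by moving their other endpoints, and so on. We need to control both the individual moves and the way the repairs spread.

### A. Moving one object

**Lemma 1.** *W.o.p., for every set $A$ of at most $d/\log^2n$ objects and every $c\in\mathbb R^A$, there is a vector $v$ with*
$$\langle v,x_a\rangle=c_a\ \ (a\in A),\qquad|\langle v,x_b\rangle|\lesssim|c|/\sqrt d\ \ (b\notin A),\qquad|v|\lesssim|c|.$$

*Proof:* Candès and Tao [12, Lemmas 1.2 and 2.2] prove the following. If the Gram matrix of every $3S$ of the vectors is within $1/4$ of the identity, and $|A|\le S$, then some $v$ takes the prescribed values on $A$ and has $|\langle v,x_b\rangle|\le|c|/\sqrt S$ elsewhere. This applies by (G3). The bound on $|v|$ then follows from the first part of (G2). ■

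### B. Counting tight pairs

**Lemma 2.** *Fix $k$ and $\epsilon>0$, and let $D,D_0,\dots,D_{k-1}\ge1$. With probability $1-o(1)$, every object lies in at most $n^\epsilon D$ pairs that are $D$-tight. Moreover, any two objects, possibly equal, are joined by at most*
$$n^\epsilon\max\{1,\ D_0\cdots D_{k-1}/n\}$$
*non-backtracking walks of length $k$ whose step $j$ is $D_j$-tight.*

*Proof:* We first show that, for any set $\mathcal F$ of boundedly many pairs and any $D_e\ge1$,
$$\mathbb P\big(\text{(G1) holds and each }e\in\mathcal F\text{ is }D_e\text{-tight}\big)\lesssim\prod_{e\in\mathcal F}D_e/n.\tag{2}$$
Draw an arc from each $e\in\mathcal F$ to a pair that witnesses its tightness. There are at most $2n$ possible witnesses outside $\mathcal F$ and $O(1)$ inside. The cycles of the resulting directed graph are disjoint and lie in $\mathcal F$.

Delete one arc from each cycle. The remaining arcs form a forest, so by (G1) and (G4) their constraints hold with probability $\lesssim\prod D_e/n^2$, the product being over those arcs. An arc outside the cycles can afford a factor $n$ for its choice of witness. A cycle of length $l\ge2$ involves $O(1)$ choices and contributes $n^{-2(l-1)}\le n^{-l}$. This proves (2).

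By (2), the $m$th moment of the number of $D$-tight pairs at an object, restricted to (G1), is $\lesssim D^m$.

For the $m$th moment of the number of walks, trace $m$ walks in succession, regarding both endpoints as already visited. Up to logarithmic factors, step $j$ contributes $D_j$ if it reaches a new object, $D_j/n$ if it reaches a visited object along a new pair, and $1$ if it reuses a pair. A non-backtracking walk must leave a new object along a new pair, and our walks end at a visited object. So a walk that uses any new pair has a step of the second kind. Each walk therefore contributes $\lesssim\max\{1,D_0\cdots D_{k-1}/n\}$.

Now apply Markov's inequality with $m>3/\epsilon$ and a union bound. ■

### C. A lower bound on the query complexity

**Theorem 1.** *For every $\eta>0$, with probability $1-o(1)$ at least $n^{\alpha(\gamma)-\eta}$ queries are essential.*

*Proof:* Fix $0<s<\alpha-1$. Then $s<1$ and $z:=s-3\gamma/2<\theta$. We find $\Omega(n^{1+s})$ essential queries. Let $\epsilon>0$ be small in terms of $s$ and $\gamma$.

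*Candidates.* Call $(a,b,c)$ a *candidate* if its margin is at most $n^s\rho$ and every other query involving $ab$ has margin above $10n^s\rho$. For a fixed head $a$ the $t_{ab}$ are independent. Hence the number of its queries with margin at most $n^s\rho$ has mean $\Theta(n^s)$ and variance $O(n^s)$. With probability $1-o(1)$, at least half of the heads have $\Omega(n^s)$ such queries. By (G4), the expected number of these queries that are not candidates is $\lesssim n^4(n^{s-2})^2=n^{2s}$. So there are $\Omega(n^{1+s})$ candidates with probability $1-o(1)$.

We show that every candidate $(a,b,c)$ is essential. Put $\Delta_{ab}=\pm2n^s\rho$, with the sign of $t_{ac}-t_{ab}$, and put $\Delta_e=0$ for all other pairs. It suffices to find displacements $u_i\perp x_i$ such that
$$\big|\langle u_i,x_k\rangle+\langle u_k,x_i\rangle-\tfrac12|u_i-u_k|^2-\Delta_{ik}\big|\le g_{ik}/3\quad\text{for all }i\ne k.\tag{3}$$
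Indeed, the first three terms are the change in $-\frac12|x_i-x_k|^2$. The errors allowed by (3) alter each margin by at most two thirds of its size. The term $\Delta_{ab}$ then reverses the candidate and no other query.

*Scales.* Put $d'=dn^{-\epsilon}$ and $D_0=n^{s+\epsilon}/\sqrt d$. As long as $D_j>d'$, define
$$k_{j+1}=n^\epsilon\max\{1,D_0\cdots D_j/n\},\qquad D_{j+1}=n^\epsilon D_j\sqrt{k_{j+1}/d}.$$
We claim that the $D_j$ decrease, that the recursion stops after boundedly many steps, and that every $k_j\le d'$.

While $D_0\cdots D_{j-1}\le n$, we have $k_j=n^\epsilon$ and $D_j=n^{z+\gamma(1-j/2)+O(\epsilon)}$. This lasts $O(1/\gamma)$ steps. Suppose that $D_0\cdots D_{J-1}$ is the first product to exceed $n$, and that $D_{J-1}>d'$. Then by (1),
$$\frac{D_J^2}{d^2}=n^{(J+2)z-\gamma J(J-1)/4-1+O(\epsilon)}\le n^{-(J+2)(\theta-z)+O(\epsilon)}.$$
So $D_J\le d'$, and $k_J=n^{-2\epsilon}d\,(D_J/D_{J-1})^2\le d'$. This proves the claim.

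Assume from now on the conclusion of Lemma 1, and that of Lemma 2 for these scales and for $D=1,d'$, with $\epsilon/2$ in place of $\epsilon$.

*The repairs.* A *job* for object $i$ prescribes the value of $\langle v,x_k\rangle$ for some $k\neq i$. An object performs its jobs by choosing $v$ from Lemma 1. It takes $A$ to consist of the targets of its jobs, itself, and its $d'$-tight neighbors, and prescribes zero wherever it has no job. This is possible if it has at most $d'$ jobs. The values $\langle v,x_k\rangle$ with $k\notin A$ are *side effects*.

In round $0$, object $a$ has the single job $\langle v,x_b\rangle=\Delta_{ab}$. Whenever $i$ causes a side effect on a $D_j$-tight pair $ik$ in round $j$, object $k$ receives the job of cancelling it in round $j+1$, by prescribing the opposite value for $\langle v,x_i\rangle$.

An object never returns a job to one of its current senders, because these belong to $A$. So distinct jobs of $k$ in round $j+1$ arise from distinct non-backtracking walks from $a$ to $k$ with tightness $D_0,\dots,D_j$. By Lemma 2 there are at most $k_{j+1}$ of them. By Lemma 1 and induction, all side effects in round $j$ are at most $D_j\rho/\log n$, and all chosen vectors have norm $\lesssim n^s\rho$. Once $D_j\le d'$, no further jobs are created.

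Let $v_i$ be the sum of the vectors chosen by $i$, and put $M=n^{s+\epsilon}\rho$. Every uncancelled side effect on a pair $ik$ is at most $g_{ik}/\log n$. Therefore $v_i\perp x_i$, $|v_i|\le M$, and uniformly over pairs,
$$\langle v_i,x_k\rangle+\langle v_k,x_i\rangle=\Delta_{ik}+o(g_{ik}).$$

*The quadratic term.* Let $\mathcal K$ be the set of $u$ with $u_i\perp x_i$ and $|u_i|\le2M$ for all $i$. On $\mathcal K$ we have $Q_{ik}(u):=\frac12|u_i-u_k|^2\le8M^2=o(\rho)$. Let $\Gamma(u)$ be the set of $u'\in\mathcal K$ with
$$|\langle u'_i,x_k\rangle+\langle u'_k,x_i\rangle-Q_{ik}(u)-\Delta_{ik}|\le g_{ik}/3\quad\text{for all }i\neq k.$$

This set is nonempty. On pairs that are not $1$-tight, $Q_{ik}(u)=o(g_{ik})$ already. For each $1$-tight pair, give one endpoint the job of supplying $Q_{ik}(u)$ in an extra round. Each object has at most $n^\epsilon$ such jobs. The resulting vectors have norm at most $M$, and their side effects are at most $\rho$ and fall on pairs with $g_{ik}>d'\rho$. Adding these vectors to $v$ gives a point of $\Gamma(u)$.

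The map $\Gamma$ has convex values and a closed graph, so it has a fixed point by Kakutani's theorem. A fixed point satisfies (3). ■

## IV. A query selection algorithm

For $\gamma\ge6/13$, binary sort matches Theorem 1. Assume now that $\gamma<6/13$, and put
$$L=\lceil d^{13/6}\rceil,\qquad\delta=d^{-7/12}\sim\sqrt{d/L}.$$
The function $1+3\gamma/2+\theta(\gamma)$ is a minimum of affine functions, each at least $1$ at $\gamma=0$ and at least $2$ at $\gamma=6/13$. Hence $\alpha\ge1+13\gamma/6$, and $nL=O(n^\alpha)$.

> **input:** $n$ objects with unknown positions in $\mathbb R^d$
>
> **initialize:** split the objects into blocks $B_0,B_1,\dots$ with sizes in $[L,2L]$
>
> **landmark stage:** for each $k\ge1$, use binary sort to learn how every object of $B_k\cup B_0$ ranks the rest of that set
>
> **sequential stage:** give each ordered triple an independent uniform label in $[0,1]$; in increasing order of label, ask each query that is ambiguous when it is reached
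>
> **output:** the answers to all queries

Fig. 1: The two-stage algorithm.

The algorithm of Figure 1 determines the embedding on every input. Its landmark stage asks $O(nL\log n)$ queries. It remains to bound the sequential stage, for which we use three published inequalities.

**(T1)** *Decoupling* [16]. For matrix-valued functions $h_{abc}$, with sums over distinct indices,
$$\mathbb P\Big(\big\|\sum h_{abc}(x_a,x_b,x_c)\big\|>Cs\Big)\le C\,\mathbb P\Big(\big\|\sum h_{abc}(x_a,x'_b,x''_c)\big\|>s\Big).$$
Here $x',x''$ are independent copies of $x$ and $C$ is absolute. The same holds with two indices.

**(T2)** *Matrix Bernstein* [17]. Let $W_k$ be independent centered matrices of polynomial size with $\|W_k\|\le R$. If $\|\sum\mathbb EW_kW_k^T\|$ and $\|\sum\mathbb EW_k^TW_k\|$ are at most $V$, then $\|\sum W_k\|\lesssim\sqrt V+R$ w.o.p.

**(T3)** *Rudelson's inequality* [18, Lemma 1]. For $m\le n$ i.i.d. vectors $z_k$ of norm at most $R$ in a separable Hilbert space, $\|\sum z_k\otimes z_k\|\lesssim m\|\mathbb E\,z_1\otimes z_1\|+R^2$ w.o.p.

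Our matrices are polynomially bounded. So a norm bound that holds w.o.p. can be enforced by truncation, with negligible effect on expectations.

### A. The landmark stage

The constraints are not convex, so we must first exclude consistent embeddings far from $X$. In Lemmas 3 and 4 there are only $m$ objects, with $2L\le m\le4L$. Note that (G2) also holds w.o.p. for any fixed set of at least $L$ objects, with its size in place of $n$.

Let $t$ be distributed as $t_{12}$, and let $P_j$ be its orthogonal polynomials, normalized by $P_j(1)=1$. We recall three facts [19].

- The integral operator with kernel $\psi(\langle x,y\rangle)$ has eigenvalues $\mathbb E\,\psi(t)P_j(t)$. Write $\lambda(\psi)$ for its norm.
- $\|P_j\|_2$ is nonincreasing in $j$, and is $\Theta(d^{-j/2})$ for $j\le3$.
- For $j\ge1$, Laplace's integral formula gives $|P_j(t)|\le|t|+(d-1)^{-1/2}$.

Let $[\psi]$ be the $m\times m$ matrix with zero diagonal and off-diagonal entries $\psi(t_{ab})$.

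**Lemma 3.** *For each bounded $\psi$, w.o.p. $\|[\psi]\|\lesssim m\lambda(\psi)+\sqrt m\|\psi\|_2+\|\psi\|_\infty$.*

*Proof:* By (T1) it suffices to bound the matrix $(\psi(\langle x_a,x'_b\rangle))$, whose diagonal contributes at most $\|\psi\|_\infty$. Given $x'$, its rows are i.i.d., with squared norm $\lesssim m\|\psi\|_2^2+\|\psi\|_\infty^2$ w.o.p. Their second moment matrix is the Gram matrix of the functions $\psi(\langle\cdot,x'_b\rangle)$ in $L^2$ of the sphere. By (T3), this Gram matrix has norm $\lesssim m\lambda(\psi)^2+\|\psi\|_2^2$. Apply (T3) again, to the rows. ■

**Lemma 4.** *W.o.p., every embedding $Y$ of the $m$ objects that answers all queries as $X$ does can be moved by a similarity so that $\max_a|y_a-x_a|\lesssim\delta$ and $\|Y-X\|\lesssim1$.*

*Proof:* Let $H_{ab}=|y_a-y_b|^2$, scaled so that its largest entry is $1$. Let $\Pi$ be the centering projection. All random events below are independent of the choice of $Y$.

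*Step 1: $H$ is nearly a monotone function of the inner products.* Cut $[-1,1]$ into intervals $I_1<\dots<I_K$ of equal probability, where $m/K$ is of the order of a large power of $\log n$. Let $G_k$ be the graph of pairs with $t_{ab}\in I_k$. W.o.p. all its degrees lie in $[m/2K,2m/K]$.

For $\psi=K1_{I_k}-1$ we have $\lambda(\psi)\lesssim d^{-1/2}$, so Lemma 3 gives $\|[\psi]\|=o(m)$. By the expander mixing inequality, every set $S$ has at least $\min\{2|S|,0.6m\}$ neighbors in $G_k$.

Put $h=2\lceil\log_2m\rceil+1$, and take $e\in G_k$ and $e'\in G_{k'}$ with $k'\ge k+h$. Expand from an endpoint of $e$ through $G_{k+1},G_{k+2},\dots$, and from an endpoint of $e'$ through $G_{k'-1},G_{k'-2},\dots$. After $\lceil\log_2m\rceil$ steps each, the two sets meet. This gives a walk from $e$ to $e'$ along which the inner products increase. Consecutive pairs of the walk are compared by a query, so $H_e>H_{e'}$.

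Let $\phi$ be the nonincreasing function equal on $I_k$ to $\phi_k=\max\{H_e:e\in G_j,\ j\ge k\}$, and put $\phi_k=0$ for $k>K$. Then $\phi_{k+h}\le H_e\le\phi_k$ for $e\in G_k$. By telescoping, each row of $H-[\phi]$ has $\ell_1$ norm $\lesssim1$.

Write $\phi(t)=\mu-\beta t+\phi^\perp(t)$, with $\phi^\perp$ orthogonal to $1$ and $t$. Monotonicity gives $\beta\ge0$. Put $\nu=\|\phi^\perp\|_2$ and $\sigma^2=\operatorname{Var}\phi=\beta^2/d+\nu^2$.

*Step 2: $\sigma\gtrsim d^{-1/2}$.* W.o.p., for any two objects there is a third whose inner products with both lie in the top quartile. Apply the triangle inequality to a farthest pair of $Y$. It follows that $\phi\ge1/4$ on the other three quartiles, so $\sum H_{ab}=\Omega(m^2)$. The centered Gram matrix $-\frac12\Pi H\Pi$ thus has trace $\Omega(m)$ and rank at most $d$. Its Frobenius norm is therefore $\Omega(m/\sqrt d)$. That norm is also at most $\|H-\mu11^T\|_F\lesssim m\sigma+\sqrt m$, which proves the claim.

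*Step 3: $\phi$ is nearly linear.* The symmetric matrix $E=H-\mu11^T+\beta XX^T$ has rank at most $2d+3$. The rows of $E-[\phi^\perp]$ have $\ell_1$ norm $\lesssim1+\beta\lesssim\sqrt d\,\sigma$. The oscillations of $\phi^\perp$ within the intervals $I_k$ sum to $2\beta$. By the degree bounds, each row of $E$ therefore has Euclidean norm
$$\Theta(\sqrt m\,\nu)+\tilde O(\sqrt d\,\sigma).\tag{4}$$

We next bound $\|E\|$. By Lemma 3 applied to $P_2$, the quadratic component of $\phi^\perp$ contributes $\lesssim m\nu/d$.

For the higher components write $\phi=\mu+\sum_{k<K}c_k\chi_k$, where $c_k\ge0$ and $\chi_k$ is the centered indicator of $I_1\cup\dots\cup I_k$. Consider the $k$ with $\min\{k,K-k\}/K\in[\tau,2\tau]$. For these, $\|\chi_k\|_2=O(\sqrt\tau)$, and by Chebyshev's inequality their jumps $c_k$ sum to $O(\sigma/\sqrt\tau)$. Summing over dyadic $\tau$ gives $\sum c_k\|\chi_k\|_2\lesssim\sigma$.

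The component of $\chi_k$ of degree at least three has $\lambda=O(d^{-3/2}\|\chi_k\|_2)$ and supremum norm $O(1+d\|\chi_k\|_2)$. Since $d^2\le m\le d^3$, Lemma 3 bounds its matrix by $\tilde O(\sqrt m\|\chi_k\|_2)$. Thus
$$\|E\|\lesssim m\nu/d+\sqrt m\,\sigma.\tag{5}$$

Combining (4) and (5) with $\|E\|_F\le\sqrt{2d+3}\,\|E\|$ gives $m\nu\lesssim m\nu/\sqrt d+\sqrt{md}\,\sigma$. Hence $\nu\lesssim\delta\sigma$ and $\beta\sim\sqrt d\,\sigma$. Rescale $Y$ so that $\beta=2$. Then $\|E\|\lesssim\sqrt{m/d}$, and the rows of $E$ have norm $\lesssim1$.

*Step 4: recovering the points.* Put $\bar X=\Pi X$ and $\bar Y=\Pi Y$. Then $\bar Y\bar Y^T=\bar X\bar X^T+E'$, where $E'=-\frac12\Pi E\Pi$ obeys the same two bounds as $E$. By (G2) and Weyl's inequality, all singular values of $\bar X$ and $\bar Y$ are $(1+o(1))\sqrt{m/d}$.

Multiplying on the right by $\bar Y(\bar Y^T\bar Y)^{-1}$ gives $\bar Y=\bar XB+R$. Here $\|B\|=O(1)$, $\|R\|\lesssim1$, and the rows of $R$ have norm $\lesssim\delta$. Substituting back gives $\|BB^T-I\|\lesssim\delta$. So $B$ is within $\tilde O(\delta)$ of an orthogonal matrix, and the lemma follows. ■

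Return to all $n$ objects. Call $Y=X+U$ *aligned* if $\max_i|u_i|\lesssim\delta$, $\sum u_i=0$, and $U^TX$ is symmetric with trace zero.

**Corollary 1.** *W.o.p., every embedding consistent with the landmark stage is similar to an aligned one.*

*Proof:* Lemma 4 supplies a similarity for each $B_0\cup B_k$. By (G2) on $B_0$, any two of them differ by an affine map with linear part $I+\tilde O(\delta)$ and translation $\tilde O(L^{-1/2})$. So one similarity works for all blocks. It gives $|u_i|\lesssim\delta$ and $\|U\|\lesssim\sqrt{n/L}$.

Now $\bar Y^T\bar X=\bar X^T\bar X+\tilde O(\delta n/d)$, so the orthogonal polar factor of this matrix is $I+\tilde O(\delta)$. Rotate by that factor, rescale by $1+\tilde O(\delta)$ to make the trace vanish, and match the centroids. ■

### B. Nearly tied queries

We next show that, when tested against displacements, nearly tied triples behave like a uniform sample of all triples. Fix $0<\epsilon<\gamma/12$. Let $n^{\alpha-3}\le p\le1$ and
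$$dn^\epsilon\le D\le n^{\alpha-1}d^{-1/4}.\tag{6}$$
Put $\pi=D/n^2$, $q=\pi/p\le d^{-1/4}$, and $\kappa=n^\epsilon\rho/p$.

Let $F$ be the distribution function of $t$. For $T=(a,b,c)$, set $\xi_T=1$ if the label of $T$ is at most $p$ and $F(t_{ab})-F(t_{ac})\in(0,q)$ modulo $1$. Otherwise set $\xi_T=0$. Let
$$\mathcal T_D=\{T:\xi_T=1,\ n^{-\epsilon}\le F(t_{ab})\le1-n^{-\epsilon}\}.$$
By (G4), every $T\in\mathcal T_D$ has $0<t_{ab}-t_{ac}=O(D\kappa)$.

A *field* is a family of affine functions $f_i(y)=\langle v_i,y\rangle-r_i$ with $v_i\perp x_i$. Its *energy* is $\mathcal E(f)=\sum\|f_i\|^2$. The four *terms* of a triple are $f_a(x_b)$, $f_a(x_c)$, $f_b(x_a)$ and $f_c(x_a)$. The term $f_i(x_j)$ is *owned* by $i$.

**Lemma 5.** *W.o.p. the following hold for all fields $f,f'$ and all sets $S$ of objects.*

*(a) Each object $i$ lies in $\lesssim D$ triples of $\mathcal T_D$. The squares of any $k$ terms that it owns in these triples sum to $\lesssim(d+k)\|f_i\|^2$.*

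*(b) Let $N_j$ count the triples of $\mathcal T_D$ containing $j$ and an object of $S\setminus\{j\}$. Then $\sum_jN_j^2\lesssim|S|D+(|S|D)^2/n$.*

*(c) Let $z_T$ be one of the four terms for $f$, and $z'_T$ one of the four terms for $f'$. Then*
$$\Big|\sum_{T\in\mathcal T_D}z_Tz'_T-\pi\sum_{\text{all }T}z_Tz'_T\Big|\lesssim n^{-\epsilon/2}D\sqrt{\mathcal E(f)\mathcal E(f')}.$$

*Proof: Degrees.* Given the head and one other point, $\xi_T=1$ has probability exactly $\pi$. Given $x_b,x_c$ satisfying (G1), it has probability $\pi(1+\tilde O(d^{-1/2}))$ by (G4). Since $\pi n\le1$, w.o.p. any two objects lie together in $\lesssim1$ triples with $\xi_T=1$.

Triples that share only the object $i$ are independent given $x_i$. If a family of triples through $i$ has expected size $\mu$, it contains $k$ that are otherwise disjoint with probability at most $\mu^k/k!$. Hence $i$ lies in $\lesssim D$ triples with $\xi_T=1$, and $\lesssim n^{-\epsilon}D$ of these are outside $\mathcal T_D$.

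Together with (G2), this proves (a). It also shows, by Cauchy–Schwarz, that replacing the first sum in (c) by $\sum\xi_Tz_Tz'_T$ costs only $\tilde O(d+n^{-\epsilon}D)\sqrt{\mathcal E(f)\mathcal E(f')}$.

*Concentration.* Put $\zeta_j=(1,\sqrt d\,x_j)$, so that $f_i(x_j)=\langle(-r_i,v_i/\sqrt d),\zeta_j\rangle$. The bilinear form $\sum\xi_Tz_Tz'_T$ has matrix $\sum\xi_Th_Th_T'^T$, where a term $f_i(x_j)$ corresponds to the vector $h_T=e_i\otimes\zeta_j$.

Choose a position in the triple that owns neither term, avoiding the head if possible, and call it *free*. Let $\mathbb E_T$ average over the free point and the label of $T$. We claim that
$$\Big\|\sum_T(1-\mathbb E_T)\,\xi_Th_Th_T'^T\Big\|\lesssim\sqrt{dD}\le n^{-\epsilon/2}D.\tag{7}$$

Apply (T1) conditionally on the labels. In the decoupled sum, condition only on the points in the two positions that are not free, and group the triples by their free object $k$. This gives a sum of independent matrices $A_kA_k'^T-\mathbb EA_kA_k'^T$, where $A_k$ and $A'_k$ have columns $\xi_Th_T$ and $\xi_Th'_T$.

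The bound on triples through two objects also holds after decoupling. So each object owns $\lesssim1$ nonzero columns, and $\|A_k\|^2,\|A'_k\|^2\lesssim d$.

The matrix $\sum_k\mathbb EA_kA_k^T$ is block diagonal, and its blocks have norm $\lesssim D$. If $j$ is not the free object, this follows from (G2). If it is, use $\|\mathbb E\,\xi_T\zeta_j\zeta_j^T\|\lesssim\pi$, which holds because $\zeta_j$ is subgaussian and $\pi\ge n^{-2}$. The same applies to $A'_k$. Now (T2), with $R\lesssim d$ and $V\lesssim dD$, gives (7).

The same argument proves (7) with the constant $\pi$ in place of $\xi_T$, using columns $\sqrt\pi\,h_T$ and $\sqrt\pi\,h'_T$.

The argument also applies with $1$ in place of $\zeta_j$. Consider the matrix whose $(i,j)$ entry counts the triples with $\xi_T=1$ having $i,j$ in two given positions. It is then within $\tilde O(\sqrt D)$, in operator norm, of a matrix with entries $O(D/n)$. Applying it to the indicator of $S$ gives (b).

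*Expectations.* It remains to bound $\sum_T\mathbb E_T[(\xi_T-\pi)z_Tz'_T]$. Suppose $c$ is free; the case of $b$ is identical. The only term depending on $x_c$ that can occur is $f_a(x_c)$, and $\xi_T$ depends on $x_c$ only through $t_{ac}$. Given $t_{ac}$, this term has mean $-r_a$, and $f_a(x_c)f'_a(x_c)$ has mean
$$r_ar'_a+(1-t_{ac}^2)\langle v_a,v'_a\rangle/(d-1).$$
So each summand is zero or $\lesssim\pi d^{-1}\|f_a\|\|f'_a\|$, which suffices.

If the head is free, we may take $z_Tz'_T=f_b(x_a)f'_c(x_a)$. Condition on the projection of $x_a$ to the plane spanned by $x_b,x_c$. Together with the label it determines $\xi_T$, and w.o.p. its length is $\lesssim d^{-1/2}$. The projection of $v_b$ to this plane has length at most $2|\langle v_b,x_c\rangle|$, and similarly for $v'_c$. The rest of $x_a$ is uniform on a sphere. So the conditional mean of $z_Tz'_T$ is
$$r_br'_c+\langle v_b,v'_c\rangle/d+\tilde O(d^{-1/2})\,C_{bc}C'_{cb},$$
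where $C_{bc}=\|f_b\|+|\langle v_b,x_c\rangle|$ and $C'$ is defined likewise from $f'$. Each summand is therefore $\lesssim\pi d^{-1/2}C_{bc}C'_{cb}$. By (G2), $\sum_{b,c}C_{bc}^2=O(n\mathcal E(f))$, and Cauchy–Schwarz completes the proof. ■

### C. The sequential stage

Let $Y=X+U$ be aligned and agree with $X$ on all triples with label at most $p$. Write $u_i=r_ix_i+v_i$ with $v_i\perp x_i$. This defines a field $f$, with energy $\mathcal E$, and $|u_i|\le\sqrt d\,\|f_i\|$. Put
$$w_{ab}=f_a(x_b)+f_b(x_a),\qquad\ell_T=w_{ab}-w_{ac},\qquad\omega_T=\|f_a\|+\|f_b\|+\|f_c\|.$$
Passing from $X$ to $Y$ changes $-\frac12|x_a-x_b|^2$ by $w_{ab}+(r_a+r_b)t_{ab}-\frac12|u_a-u_b|^2$. Also $|u_i|^2\lesssim d^{-1/12}\|f_i\|$. Since $Y$ preserves the answers in $\mathcal T_D$, the negative part of $\ell_T$ satisfies
$$\ell_T^-\lesssim D\kappa+d^{-1/12}\omega_T\qquad(T\in\mathcal T_D).\tag{8}$$

Let $\Lambda$ be a sufficiently large power of $\log n$. Call a term owned by $i$ *large* if its absolute value exceeds $\Lambda\|f_i\|$. By Lemma 5(a), $i$ owns at most $d$ large terms in $\mathcal T_D$, and their squares sum to $\lesssim d\|f_i\|^2$.

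The next two lemmas hold w.o.p., simultaneously for all such $Y$. The first limits the total displacement. The second shows that a large displacement forces many others.

**Lemma 6.** $\mathcal E\lesssim n^{1+2\epsilon}d^2\kappa^2$.

*Proof:* Alignment gives $\sum r_i=0$ and $\sum v_i=-\sum r_ix_i$, and it makes $\sum x_iv_i^T$ symmetric. Expanding,
$$\sum_{a,b}f_a(x_b)f_b(x_a)=2\Big|\sum v_i\Big|^2+\Big\|\sum x_iv_i^T\Big\|_F^2\ge0.$$
So $\|w\|_F^2\ge(2-o(1))n\mathcal E$ by (G2). The mean entry $\bar w=2n^{-2}\langle\sum v_i,\sum x_j\rangle$ satisfies $n^2\bar w^2\lesssim d\mathcal E$ by (G1). Since $w$ is symmetric,
$$\sum_{a,b,c}(w_{ab}-w_{ac})^2=2n\|w\Pi\|_F^2\ge n\big(\|w\|_F^2-n^2\bar w^2\big).$$
Triples with a repeated index contribute $O(n\mathcal E)$, so $\sum_T\ell_T^2\ge n^2\mathcal E$.

Take $D=dn^\epsilon$. All sums are now over $\mathcal T_D$. By Lemma 5(c), $\sum\ell_T^2\ge D\mathcal E/2$. Separating the large terms gives
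$$\sum\ell_T^2\le2\Lambda\sum\omega_T|\ell_T|+\tilde O(\sqrt{d\mathcal E})\Big(\sum\ell_T^2\Big)^{1/2}.$$
Therefore $D\mathcal E\lesssim\sum\omega_T|\ell_T|=\sum\omega_T\ell_T+2\sum\omega_T\ell_T^-$.

Over all triples, $\omega_T\ell_T$ sums to zero by antisymmetry in $b,c$. So Lemma 5(c), with the constant functions $f'_i\equiv\|f_i\|$, gives $|\sum\omega_T\ell_T|\lesssim n^{-\epsilon/2}D\mathcal E$. By (8) and Lemma 5(a),
$$\sum\omega_T\ell_T^-\lesssim D^2\kappa\sqrt{n\mathcal E}+d^{-1/12}D\mathcal E.$$
Together these give $\mathcal E\lesssim nD^2\kappa^2$. ■

**Lemma 7.** *Let $D$ satisfy (6), and suppose that $\|f_i\|\ge n^\epsilon D\kappa$ for all $i$ in a nonempty set $S$. Then $\gtrsim\min\{|S|D,n\}$ objects have $\|f_j\|\gtrsim D\kappa/\sqrt d$, and*
$$\mathcal E\gtrsim D^2\kappa^2\min\{|S|D/d,\ n\}.$$

*Proof:* Fix $i\in S$, and consider the triples of $\mathcal T_D$ in which $i$ is $b$ or $c$. Let $z_T=\pm f_i(x_a)$ be the contribution of $i$ to $\ell_T$. Apply Lemma 5(c) to the fields that vanish away from $i$ and equal $f_i$ or $1$ at $i$. With (G2) this gives
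$$\sum z_T^2=(2+o(1))D\|f_i\|^2,\qquad\Big|\sum z_T\Big|\lesssim n^{-\epsilon/2}D\|f_i\|.$$
Large terms are negligible in the first sum, so $\sum|z_T|\gtrsim D\|f_i\|$. The second estimate then gives $\sum z_T^-\gtrsim D\|f_i\|$. There are $\lesssim D$ summands. By the Paley–Zygmund inequality, $\gtrsim D$ of them have $z_T^-\gtrsim\|f_i\|$.

For each such $T$, (8) forces another object $j\in T$ either to have $\|f_j\|\ge D\kappa$ or to own a term of $T$ of absolute value at least $D\kappa$. Charge $(i,T)$ to $j$.

Let $m_j$ be the total number of charges to $j$, and put $N=|S|D$. Then $\sum m_j\gtrsim N$, and Lemma 5(a),(b) give
$$\sum m_j\lesssim N,\qquad\sum m_j^2\lesssim N+N^2/n,\qquad\|f_j\|^2\gtrsim D^2\kappa^2\frac{m_j}{m_j+d}.$$
By Cauchy–Schwarz, $\gtrsim\min\{N,n\}$ objects are charged, and
$$\sum_j\frac{m_j}{m_j+d}\ge\frac{(\sum m_j)^2}{\sum m_j^2+d\sum m_j}\gtrsim\min\{N/d,\ n\}.$$
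Both claims follow. ■

**Theorem 2.** *For every $\eta>0$, with probability $1-o(1)$ the embedding is determined after at most $n^{\alpha(\gamma)+\eta}$ queries. This is achieved by binary sort if $\gamma\ge6/13$, and by the algorithm of Figure 1 otherwise.*

*Proof:* Only the sequential stage remains to be bounded. It suffices to prove the bound $n^{\alpha+3\eta}$ for $\eta<\gamma/4$. Take $\epsilon$ sufficiently small in terms of $\eta$ and $\gamma$.

Let $J$ attain the minimum in (1). Comparing with $J-1$ when $J\ge2$ gives
$$(J+2)\theta=1+\gamma J(J-1)/4,\qquad\theta\ge\gamma(J-1)/2.\tag{9}$$
Hence the scales $D_j=n^{\theta+\eta-2j\epsilon}d^{1-j/2}$, for $0\le j<J$, all satisfy (6).

Consider the moment when all labels up to $p$ have been processed. Every consistent embedding agrees with $X$ on those triples, whether or not they were asked. By Corollary 1 we may take it to be aligned.

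Suppose that some $\|f_i\|\ge n^\epsilon D_0\kappa$. Applying the first claim of Lemma 7 repeatedly, we find $\gtrsim\min\{D_0\cdots D_{j-1},n\}$ objects $k$ with $\|f_k\|\ge n^\epsilon D_j\kappa$, for each $j<J$. The second claim, at scale $D_{J-1}$, and (9) then give
$$\mathcal E\gtrsim\kappa^2D_{J-1}^2\min\{D_0\cdots D_{J-1}/d,\ n\}\ge n^{1+2\eta-O(\epsilon)}d^2\kappa^2.$$
This contradicts Lemma 6. Therefore
$$\max_i|u_i|\le\sqrt d\,n^\epsilon D_0\kappa\le n^{\alpha-1+2\eta}\rho/p.$$

From this moment on, an ambiguous query has margin $O(n^{\alpha-1+2\eta}\rho/p)$. A given query has margin at most $s$ with probability $O(s\sqrt d)$. So the expected number of triples with such a margin and with label in $(p,2p]$ is $O(n^{\alpha+2\eta})$.

Sum over the $O(\log n)$ values $p=2^kn^{\alpha-3}\le1$. Add the triples with label at most $n^{\alpha-3}$, whose expected number is at most $n^\alpha$. Markov's inequality completes the proof. ■

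## V. Discussion

Theorems 1 and 2 show that three quantities all equal $n^{\alpha+o(1)}$: the number of essential queries, the size of the smallest determining set, and the optimal adaptive cost. A learner who is told the embedding in advance, and need only verify it, saves at most a factor $n^{o(1)}$.

Counting answer patterns cannot reveal this cost. By Warren's theorem [20] there are only $\exp(O(dn\log n))$ of them. The extra cost arises because a displacement can be passed from one object to its tight neighbors, shrinking by a factor $\sqrt d$ at each step. The integer $J$ in (1) is the number of steps taken before the repairs reach all $n$ objects.

Jamieson and Nowak also show that randomly selected queries must number $\Omega(n^3)$ [1, Theorem 2]. For random points we can now say how many may be left out.

**Corollary 2.** *Fix $\eta>0$, and omit $k$ uniformly random queries. With probability $1-o(1)$, the remaining answers determine the embedding if $k\le n^{3-\alpha-\eta}$, and fail to determine it if $k\ge n^{3-\alpha+\eta}$.*

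*Proof:* Apply both theorems with $\eta/2$. In the first case the omitted queries miss the determining set of Theorem 2 with probability $1-o(1)$. In the second they include an essential query with probability $1-o(1)$. ■

## VI. Final remarks and extensions

Our results concern determining an embedding in the sense of [1], where no consistent alternative may remain. They do not limit a learner who accepts an approximate embedding or a small chance of error. They also do not address fixed $d$, or identify the factors hidden in $n^{o(1)}$.

As in [1], the algorithm assumes an exact test for ambiguity, and we count only queries. Corollary 1 confines all consistent embeddings to a region where the constraints are nearly linear. It would be interesting to know whether this permits a polynomial-time algorithm with the same query exponent.
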